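\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\cost}{cost}
\newcommand{\NN}{\mathbb{Z}_+}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\comp}{\mathcal{C}}

\title{\bfseries On the NP-hardness and approximability of
frequency-constrained maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schulz and Telha showed that scheduling frequency-constrained maintenance
jobs with constant integer cycle times is integer-factorization hard. We
prove that the problem is NP-hard on the same two-component systems, under
a deterministic reduction. With one module and arbitrarily many components,
it is strongly NP-hard and has no fully polynomial-time approximation
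scheme unless P${}={}$NP. We match this with an efficient polynomial-time
approximation scheme for hierarchies of arbitrary depth.
\end{abstract}

In the Frequency-Constrained Maintenance Jobs problem (FCMJ), the components
of a machine sit inside nested modules. Each component is serviced at regular
intervals of limited length, and a service requires opening all the modules
around it. Shortening an interval creates more work on the component, but it
may allow the cost of opening a module to be shared. The model goes back to
van Dijkhuizen and van Harten~\cite{DH}. Levi et al.~\cite{Levi} studied an
extension with submodular costs.

Schulz and Telha~\cite{ST} proved that an exact polynomial-time algorithm for
FCMJ, even for two components in one module, would factor integers in
polynomial time. Their theorem leaves open whether FCMJ is NP-hard, whether
it remains hard when all numbers are small, and how well it can be
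approximated. We answer these three questions. Two components already make
the problem NP-hard. A single module with many components makes it strongly
NP-hard and rules out a fully polynomial-time approximation scheme, unless
P${}={}$NP. On the other hand, every fixed ratio above~1 can be achieved in
polynomial time on all hierarchies.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states
the results and relates them to earlier work. The two reductions are in
Sections~\ref{sec:two} and~\ref{sec:strong}, and the approximation schemes are
in Section~\ref{sec:scheme}. Each of these three sections opens with an
outline and has its own parameters.

\section{The FCMJ model}\label{sec:model}

We use the formulation of~\cite{ST}. The system is a rooted tree. Its leaves
form the set $\comp$ of \emph{components}, and its other nodes are
\emph{modules}. For a node $v$, let $C_v$ be the set of components in the
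subtree of $v$, so that $C_c=\{c\}$ for a component $c$. Each node has a
nonnegative rational setup cost $K_v$, and each component has a \emph{cycle
limit} $f_c\in\NN=\{1,2,\dots\}$. Numbers are encoded in binary.

A feasible solution gives each component a \emph{cycle time} $q_c\in\NN$ with
$q_c\le f_c$. The cost $K_v$ is paid at every time that is a multiple of some
member of $S_v=\{q_c:c\in C_v\}$. For a finite set $S\subset\NN$, the
integers divisible by a member of $S$ have density
\begin{equation}\label{eq:D}
D(S)=\sum_{\emptyset\ne S'\subseteq S}\frac{(-1)^{|S'|+1}}{\lcm(S')}.
\end{equation}
The problem is therefore
\begin{align*}
\min\quad &\cost(q)=\sum_v K_v\,D(S_v)\tag{FCMJ}\\
\text{subject to}\quad &q_c\le f_c,\quad q_c\in\NN
\qquad\text{for all }c\in\comp.
\end{align*}
We write $\OPT$ for its optimal value.

It is convenient to define $D(S)$ for finite sets of positive rationals too,
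as the long-run number of points per unit time that are integer multiples of
a member of $S$. The function $D$ is monotone and subadditive, and for
nonempty $S$ and rational $\lambda>0$,
\[
D(\lambda S)=\frac{D(S)}{\lambda},\qquad
\frac1{\min S}\le D(S)\le\sum_{q\in S}\frac1q .
\]

The earlier formulations differ from this one. In~\cite{DH}, setups are
shared only within a cluster of components with a common cycle time.
In~\cite{Levi}, the cost of a period is a submodular function of the set of
components serviced, and tree costs are a special case. Our hardness results
thus apply to that model when it is restricted to constant cycle times. We
make no claim about schedules with varying intervals.

\section{NP-hardness and approximation schemes}\label{sec:results}

The decision version of FCMJ asks whether $\OPT\le B$ for a given rational
$B$. Integers can be factored in polynomial time with an oracle for any
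NP-hard problem. Hence our first theorem contains the theorem of~\cite{ST},
and it does so on the same hierarchy.

\begin{theorem}\label{thm:two}
The decision version of FCMJ with one module and two components is
NP-complete under deterministic many-one reductions. This holds even if the
module and one of the components have setup cost~$1$.
\end{theorem}

An \emph{approximation scheme} takes an instance and $\varepsilon\in(0,1)$
and returns a feasible solution of cost at most $(1+\varepsilon)\OPT$. It is
\emph{efficient} (an EPTAS) if its running time is a function of
$\varepsilon$ times a fixed polynomial in the input length. It is \emph{fully
polynomial} (an FPTAS) if that function is a polynomial in $1/\varepsilon$.

\begin{theorem}\label{thm:strong}
FCMJ with one module and an arbitrary number of components is strongly
NP-hard. It has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

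Unless P${}={}$NP, Theorem~\ref{thm:strong} cannot be raised to
constant-factor hardness by using deeper trees, and it does not extend to a
fixed number of components:

\begin{theorem}\label{thm:scheme}
\textup{(a)} FCMJ on arbitrary trees has a deterministic EPTAS. Its running
time is $\exp(\exp(\exp(O(\varepsilon^{-2}))))$ times a polynomial in the
input length.
\textup{(b)} For every fixed number of components, FCMJ has an FPTAS.
\end{theorem}

To our knowledge, the strongest earlier hardness result for FCMJ is that
of~\cite{ST}, and the earlier approximation guarantees are the constant
factors $2$ and $1/\ln2$ of Levi et al.~\cite{Levi}, which hold for
submodular costs. The other close results concern the joint replenishment
problem, which has a single shared setup and has holding costs in place of
cycle limits. Schulz and Telha~\cite{STjrp} proved integer-factorization
hardness for two items. Cohen-Hillel and Yedidsion~\cite{CY} proved strong
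NP-hardness for many items, and our proof of Theorem~\ref{thm:strong} adapts
their gadgets. Segev~\cite{Segev} gave an approximation scheme for the
continuous-time version by guessing which pairs of cycle times are aligned.
Theorem~\ref{thm:scheme}(b) is a simple use of that idea. Part~(a) needs a
different argument, because one rounding of the cycle times must serve all
the nested modules at once.

From number theory we use only the estimates of Chebyshev and
Mertens~\cite[Ch.~XXII]{HW}: the number $\pi(x)$ of primes up to $x$ satisfies
$\pi(x)=O(x/\ln x)$ and $\pi(2x)-\pi(x)=\Omega(x/\ln x)$, and
$\sum_{p\le x}(\ln p)/p=O(\ln x)$. All implied constants in this paper are
absolute.

\section{NP-hardness of FCMJ with two components}\label{sec:two}

We reduce from the following problem, which Manders and Adleman~\cite{MA}
proved NP-complete: given natural numbers $\alpha,\beta,\gamma$, is there an
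integer $x$ with
\begin{equation}\label{eq:QC}
0\le x\le\gamma,\qquad x^2\equiv\alpha\pmod\beta\,?
\end{equation}
We may assume $\beta,\gamma\ge1$.

As in~\cite{ST}, component~1 is expensive. However, we leave its cycle time
some room to move. Step~1 shows that the two cycle times of a cheap solution
are consecutive multiples of their greatest common divisor. Step~2 extracts
the congruence from this, using the factorization of a sum of two cubes.

Choose the integer $s\in[\beta,2\beta)$ with $s\equiv-\alpha\pmod\beta$. Put
\[
h(x)=x^3+sx,\qquad W=h(\gamma),\qquad A=10^4\beta W^6 ,
\]
and note that $\beta,\gamma,s\le W$. Define
\begin{align*}
g(x)&=(A^2-Ax+x^2+s)/\beta,\\
u(x)&=(A+x)\,g(x)=(h(A)+h(x))/\beta,\\
w(x)&=(A+x-1)\,g(x)=u(x)-g(x).
\end{align*}
For $|x|\le A/2$, these functions are positive, $g$ is decreasing, and $u$ and
$w$ are strictly increasing. Since $\beta\mid A$, an integer $x$ makes $g(x)$
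an integer exactly when $x^2\equiv\alpha\pmod\beta$. Write
\[
G=g(0),\qquad M=u(0)=AG,\qquad N=w(0)=M-G .
\]
These three numbers need not be integers. The instance, with module~0 and
threshold $B$, is
\[
K_0=K_2=1,\quad K_1=8A-2,\quad f_1=\lfloor u(\gamma)\rfloor,\quad
f_2=\lfloor w(\gamma)\rfloor,\quad B=\frac{8A}M+\frac1N .
\]
It can be computed in polynomial time. From $u(\gamma)-M=W/\beta$ and
$G-g(\gamma)\le A\gamma$ we get the first two of the bounds
\begin{equation}\label{eq:sizes}
f_1\le M+W,\quad f_2\le N+2AW,\quad G\ge A^2/\beta>100AW,\quad N\ge M/2 ,
\end{equation}
and the other two are immediate. The objective function is
\begin{align}
\cost(q_1,q_2)&=\frac{8A-1}{q_1}+\frac2{q_2}-\frac1{\lcm(q_1,q_2)}
\label{eq:obj1}\\
&=\frac{8A}{q_1}+\frac1{q_2}+\frac{q_1-q_2-\gcd(q_1,q_2)}{q_1q_2}.
\label{eq:obj2}
\end{align}

\subsection{Step 1}

\begin{lemma}\label{lem:near}
Let $(q_1,q_2)$ be feasible with cost at most $B$, and let $d=q_1-q_2$. Then
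\[
d\ge G/2,\qquad \gcd(q_1,q_2)=d,\qquad |q_1-M|\le W,\qquad |q_2-N|\le8AW .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sizes}, $q_2\le M-3G/4$. Using \eqref{eq:obj1} and
$\lcm(q_1,q_2)\ge q_1$, we obtain
\[
\frac{8A-2}{q_1}+\frac2M\le B\le\frac{8A+2}M .
\]
Thus $q_1\ge M-M/(4A)=M-G/4$, and $d\ge G/2$. Moreover,
$q_1q_2\le(M+W)(M-3G/4)\le M^2$.

By \eqref{eq:obj2}, the following three quantities have sum at most zero.
Their lower bounds follow from \eqref{eq:sizes} and the inequality
$1/y-1/z\ge(z-y)/z^2$ for $y,z>0$:
\begin{align*}
\Delta_1&=\frac{8A}{q_1}-\frac{8A}M\ge\frac{8A(M-q_1)}{M^2}
\ge-\frac{8AW}{M^2},\\
\Delta_2&=\frac1{q_2}-\frac1N\ge\frac{N-q_2}{N^2}\ge-\frac{8AW}{M^2},\\
\Delta_3&=\frac{d-\gcd(q_1,q_2)}{q_1q_2}\ge\frac{d-\gcd(q_1,q_2)}{M^2}\ge0 .
\end{align*}
It follows that $d-\gcd(q_1,q_2)\le16AW<d/2$. The greatest common divisor
divides $d$, so it equals $d$. It also follows that
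$\Delta_1,\Delta_2\le8AW/M^2$, which gives $M-q_1\le W$ and $N-q_2\le8AW$. The
bounds in the other direction are in \eqref{eq:sizes}.
\end{proof}

\subsection{Step 2}

\begin{lemma}\label{lem:sound}
If $\OPT\le B$, then \eqref{eq:QC} has a solution.
\end{lemma}

\begin{proof}
Take $q_1,q_2,d$ as in Lemma~\ref{lem:near}, and define the integer $x$ by
$q_1=(A+x)d$. Since $|d-G|\le9AW$,
\[
|x|\,d=|q_1-M+A(G-d)|\le10A^2W .
\]
As $d\ge A^2/(2\beta)$, this gives $|x|\le20\beta W\le20W^2$. Now write
$\beta(q_1-u(x))$ in two ways:
\[
(A+x)\bigl(\beta d-\beta g(x)\bigr)=\beta(q_1-M)-h(x).
\]
The left side is an integer multiple of $A+x$. The absolute value of the
right side is at most $W^2+8000W^6+20W^3<9000W^6<A+x$. So both sides vanish,
and
\[
d=g(x),\qquad q_1=u(x),\qquad q_2=w(x).
\]
In particular $g(x)$ is an integer, so $x^2\equiv\alpha\pmod\beta$. The
constraint $q_1\le u(\gamma)$ gives $x\le\gamma$. If $x$ were negative, we
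would have $q_1<M$ and $q_2<N$, and \eqref{eq:obj2} would exceed $B$.
\end{proof}

\subsection{Finalizing the reduction}

Conversely, let $x$ solve \eqref{eq:QC}. Then $g(x)$ is a positive integer,
and $q_1=u(x)$ and $q_2=w(x)$ are consecutive multiples of it. By
monotonicity, $M\le q_1\le f_1$ and $N\le q_2\le f_2$. The last term of
\eqref{eq:obj2} is zero, so the cost is at most $B$. Finally, the problem is
in NP because the cost of a pair of cycle times can be computed with Euclid's
algorithm. This proves Theorem~\ref{thm:two}.

\section{Strong NP-hardness of FCMJ with one module}\label{sec:strong}

We reduce from the maximum cut problem in simple unweighted graphs, which is
NP-hard~\cite{GJS}. Following~\cite{CY}, we represent a binary choice by two
nearby primes, and we use components with forced cycle times both to make
these primes attractive and to test the choices. Step~1 shows that no other
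cycle times are useful. Step~2 shows that the cost then counts the uncut
edges.

Let the graph have vertices $1,\dots,n$ and edge set $E$. After adding
isolated vertices, we may assume that $n$ is sufficiently large.

\begin{lemma}\label{lem:primes}
In time polynomial in $n$, one can find integers $\delta\in[1,n]$ and
$Y\in[n^{20},2n^{20}]$, and primes $p_i$ and $p_i'=p_i+\delta$ in
$[Y,Y+2n^7]$ for $i=1,\dots,n$, such that $p_{i+1}-p_i\ge10n^4$ for $i<n$.
\end{lemma}

\begin{proof}
Let $X=n^{20}$. There are $\Omega(X/\ln n)$ primes in $(X,2X]$, and at most
$X/n$ of the gaps between consecutive ones exceed $n$. Hence some gap
$\delta\le n$ occurs $\Omega(X/(n\ln n))$ times. Split $(X,2X]$ into intervals
of length $n^7$. One of them, $(Y,Y+n^7]$, contains $\Omega(n^6/\ln n)$ primes
$p$ for which $p+\delta$ is prime. Keeping every $(10n^4)$-th of these leaves
at least $n$ of them. Exhaustive search up to $2X$ takes polynomial time.
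\end{proof}

Call these $2n$ primes \emph{special}, and put $\rho=n^3$. The module has cost
$K_0=1$ and contains two kinds of components.
\begin{itemize}
\item For each vertex $i$, there is a component with cycle limit $p_i'$ and
cost
\[
K_i=\frac{2p_i'-p_i}{2\rho\delta}-1\ \ge\ \frac{p_i'}{3n^4}.
\]
\item For each number $f$ in
\[
\mathcal R=\{\rho p_i,\ 2\rho p_i':1\le i\le n\}\cup
\{p_ip_j,\ p_i'p_j':ij\in E\},
\]
there is a \emph{rigid} component with cycle limit $f$ and cost $f^2$.
\end{itemize}
Multiplying all costs by $2\rho\delta$ turns the data into polynomially
bounded integers. We work with the unscaled costs. The value of $K_i$ is
chosen so that
\begin{equation}\label{eq:balance}
\Gamma_i:=\frac{K_i+1}{p_i}+\frac1{2\rho p_i'}
=\frac{K_i+1}{p_i'}+\frac1{\rho p_i}.
\end{equation}

\subsection{Step 1}

Call a solution \emph{canonical} if every rigid component is at its cycle
limit and $q_i\in\{p_i,p_i'\}$ for every vertex $i$.

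\begin{lemma}\label{lem:canon}
Every feasible solution can be made canonical in polynomial time without
increasing its cost.
\end{lemma}

\begin{proof}
We make three passes, changing one cycle time at a time.

First, raise each rigid component that is below its limit $f$ to that limit.
This saves at least $f^2/(f-1)-f>1$, while the cost rate of the module always
lies in $[0,1]$.

Second, whenever $q_i\le p_i'-4n^4$, raise $q_i$ to $p_i'$. The component
saves at least $4n^4K_i/(p_i')^2\ge4/(3p_i')$, and the module pays at most
$1/p_i'$ more. From now on $q_i\in(p_i'-4n^4,p_i']$ for all $i$. Hence the
$q_i$ are distinct, and $\gcd(q_i,q_j)\le|q_i-q_j|\le3n^7$ for $i\ne j$.

Third, suppose that $q_i\notin\{p_i,p_i'\}$. Then $q_i$ is not a special prime
and is smaller than $2Y$, so it is coprime to all special primes. Let $S$ be
the set of cycle times of the other components. Every member of $\mathcal R$
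is divisible by a special prime, so
\[
D(S\cup\{q_i\})-D(S)\ge\frac1{q_i}-\sum_{j\ne i}\frac{\gcd(q_i,q_j)}{q_iq_j}
-\sum_{p\text{ special}}\frac1{pq_i}
\ge\frac1{p_i'}-O\Bigl(\frac{n^8}{Y^2}\Bigr).
\]
On the other hand, $2\rho p_i'\in S$ gives
\[
D(S\cup\{p_i'\})-D(S)\le\frac1{p_i'}-\frac1{2\rho p_i'}
\le\frac1{p_i'}-\frac1{4n^3Y}.
\]
Since $Y\ge n^{20}$, raising $q_i$ to $p_i'$ lowers the cost of the module. It
also lowers the cost of the component.
\end{proof}

\subsection{Step 2}

Canonical solutions correspond to cuts, with sides $\{i:q_i=p_i\}$ and
$\{i:q_i=p_i'\}$. Put
\[
\Gamma=\sum_{f\in\mathcal R}f+\sum_{i=1}^n\Gamma_i-\binom n2\frac1{Y^2}.
\]

\begin{lemma}\label{lem:count}
A canonical solution that leaves $\mu$ edges uncut has cost
$\Gamma+(\mu+O(1/n))/Y^2$.
\end{lemma}

\begin{proof}
Call the primes $q_1,\dots,q_n$ \emph{selected}. Removing their proper
multiples from the set of cycle times does not change its density. What
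remains is:
\begin{itemize}
\item the $n$ selected primes;
\item for each $i$, one \emph{auxiliary} number, which is $2\rho p_i'$ if
$q_i=p_i$, and $\rho p_i$ otherwise;
\item for each uncut edge, one product of two unselected special primes.
\end{itemize}
For this set, let $\Sigma_j$ be the sum of $1/\lcm(S')$ over the subsets $S'$
of size $j$. By the Bonferroni inequalities, its density lies between
$\Sigma_1-\Sigma_2$ and $\Sigma_1-\Sigma_2+\Sigma_3$.

The reciprocal of a product of two special primes is $1/Y^2+O(n^7/Y^3)$.
Hence, by \eqref{eq:balance}, the component costs and $\Sigma_1$ add up to
\[
\sum_{f\in\mathcal R}f+\sum_i\Gamma_i+\frac\mu{Y^2}
+O\Bigl(\frac{n^9}{Y^3}\Bigr).
\]
Next consider the subsets of size two or three. Pairs of selected primes
contribute $\binom n2/Y^2+O(n^9/Y^3)$ to $\Sigma_2$. Subsets that involve at
least three special primes contribute $O(n^6/Y^3)$ in total. Every other
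subset involves exactly two special primes and contains an auxiliary number,
so its least common multiple is at least $\rho Y^2$. A given pair of special
primes gives rise to at most three remaining numbers, so there are $O(n^2)$
such subsets. They contribute $O(1/(nY^2))$, which dominates the other error
terms.
\end{proof}

\subsection{Finalizing the reduction}

For large $n$, the term $O(1/n)$ in Lemma~\ref{lem:count} is at most $1/8$ in
absolute value. Given an integer $\mu_0\in[0,|E|]$, choose an integer multiple
$B$ of $1/(2Y^2)$ between $\Gamma+(\mu_0+\frac14)/Y^2$ and
$\Gamma+(\mu_0+\frac34)/Y^2$. By Lemmas~\ref{lem:canon} and~\ref{lem:count},
$\OPT\le B$ if and only if some cut leaves at most $\mu_0$ edges uncut. The
numerator and denominator of $B$ are polynomially bounded, so FCMJ is strongly
NP-hard.

Furthermore, $\OPT=O(n^2Y^2)$. For $\varepsilon=n^{-83}$ and large $n$, this
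gives $\varepsilon\,\OPT<1/(2Y^2)$. Applying Lemma~\ref{lem:canon} to a
$(1+\varepsilon)$-approximate solution therefore yields a maximum cut. An
FPTAS would produce such a solution in time polynomial in $n$. This proves
Theorem~\ref{thm:strong}.

\section{Approximation schemes for FCMJ}\label{sec:scheme}

The \emph{odd part} of a positive integer is its largest odd divisor. The
EPTAS is a dynamic program built on the following structural fact.

\begin{theorem}\label{thm:odd}
For each $\varepsilon\in(0,1)$ there is an integer
$\Lambda\le\exp(\exp(O(\varepsilon^{-2})))$ such that every instance of FCMJ
has a feasible solution of cost at most $(1+\varepsilon)\OPT$ in which every
cycle time has odd part at most $\Lambda$.
\end{theorem}

We prove it by rounding all positive integers down with one random map. For
every finite set $S$, this map increases $D(S)$ in expectation by a factor of
at most $1+\varepsilon$. Step~1 replaces large primes by products of small
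ones. Step~2 bounds the exponents of the small primes by means of a randomly
shifted grid, in the manner of the shifting technique of~\cite{HM}. Step~3
estimates the resulting density. The image of the map is so sparse that a
dense set $S$ cannot be harmed. A set that is not dense has few relevant
members, and the grid rarely separates members whose multiples often coincide.
Step~4 restores integrality.

Fix a sufficiently large integer $k$ and put
\begin{gather*}
\eta=1/k,\qquad P=2^{k^2},\qquad \kappa=\frac5{P\ln P},\qquad L=P^3,\\
g=kL^{\pi(P)},\qquad R=4gk,\qquad N=4R^5,\qquad H=kN^3 .
\end{gather*}
Chebyshev's bound gives $\ln g=O(P)$. Consequently,
\begin{equation}\label{eq:H}
\ln H=O(P),\qquad \kappa\ln H=O(1/\ln P)=O(\eta^2).
\end{equation}
The letters $p$ and $r$ denote primes, and $\nu_p(m)$ is the exponent of $p$
in $m$.

\subsection{Step 1}

Define a completely multiplicative function $\psi:\NN\to\NN$ by
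\[
\psi(p)=p\quad\text{if }p\le P,\qquad \psi(p)=\psi(p+1)\quad\text{if }p>P .
\]
The recursion is valid, because the prime factors of $p+1$ are at most
$(p+1)/2$ when $p$ is odd. By induction, $\psi(m)\ge m$, and $\psi(m)$ has no
prime factor above $P$. Let $\chi(m)=\ln(\psi(m)/m)\ge0$, so that
$\chi(mm')=\chi(m)+\chi(m')$.

\begin{lemma}\label{lem:chi}
For all $m\in\NN$, we have $\chi(m)\le\kappa\ln m$.
\end{lemma}

\begin{proof}
Since $\chi(p)=0$ for $p\le P$, it suffices to show by induction that
$\chi(p)\le\kappa\ln p-4/p$ for $p>P$. We have $\chi(p)\le1/p+\chi(p+1)$. If
$p+1$ has no prime factor above $P$, then $\chi(p+1)=0$, and the claim follows
from $\kappa\ln p\ge5/p$. Otherwise $p+1$ has a prime factor $r$ with
$P<r\le2p/3$, and the induction hypothesis gives
\[
\chi(p)\le\frac1p+\kappa\ln(p+1)-\frac4r
\le\kappa\ln p+\frac{1+\kappa-6}p\le\kappa\ln p-\frac4p .\qedhere
\]
\end{proof}

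The next lemma shows that $\psi$ preserves the savings from shared setups.

\begin{lemma}\label{lem:subst}
Let $S\subset\NN$ be finite and nonempty, and suppose that $\nu_p$ is constant
on $S$ for every $p>H$. Then
\[
D(\psi(S))\le(1+O(\eta^2))\,D(S)\,\max_{q\in S}\frac q{\psi(q)} .
\]
\end{lemma}

\begin{proof}
Dividing $S$ by a common divisor $m$ multiplies both sides by $\psi(m)$. We
may thus assume that no member of $S$ has a prime factor above $H$.

For a finite set $\Pi$ of primes, a \emph{$\Pi$-integer} is a positive integer
whose prime factors all lie in $\Pi$. For a finite set $V$ of $\Pi$-integers,
let $\langle V\rangle_\Pi$ be the set of $\Pi$-integers divisible by a member
of $V$. By the Chinese remainder theorem, $D(V)$ can be computed by treating
the exponents $\nu_p$, $p\in\Pi$, as independent variables that equal $j$ with
probability $(1-1/p)p^{-j}$. Hence
\begin{equation}\label{eq:euler}
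D(V)=\prod_{p\in\Pi}\Bigl(1-\frac1p\Bigr)
\sum_{t\in\langle V\rangle_\Pi}\frac1t .
\end{equation}
Write $\omega(U)=\sum_{t\in U}1/\psi(t)$, which is finite for every set $U$ of
$\Pi$-integers, and define
\[
F_\Pi(V)=\prod_{p\in\Pi}\Bigl(1-\frac1{\psi(p)}\Bigr)\,
\omega(\langle V\rangle_\Pi).
\]

Suppose that $\Pi$ contains all primes up to $P$ and a prime $r>P$. Put
$\Pi'=\Pi\setminus\{r\}$ and $w=\psi(r)$, so that $\psi(w)=w$. Let $V'$ arise
from $V$ by replacing every factor $r$ by $w$. We claim that
\begin{equation}\label{eq:oneprime}
F_{\Pi'}(V')\le F_\Pi(V).
\end{equation}
For $j\ge0$, let $U_j$ be the set of $\Pi'$-integers $u$ with
$r^ju\in\langle V\rangle_\Pi$, and let $U_{-1}=\emptyset$. These sets increase
with $j$, and each is closed under multiplication by $w$. Every member of
$\langle V'\rangle_{\Pi'}$ has the form $w^ju$ with $u\in U_j$. If $j$ is
chosen as small as possible, then $u\notin U_{j-1}$, since otherwise
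$w^{j-1}(wu)$ would be another such form. Therefore
\begin{align*}
\omega(\langle V'\rangle_{\Pi'})
&\le\sum_{j\ge0}w^{-j}\bigl(\omega(U_j)-\omega(U_{j-1})\bigr)\\
&=\Bigl(1-\frac1w\Bigr)\sum_{j\ge0}w^{-j}\omega(U_j)
=\Bigl(1-\frac1w\Bigr)\omega(\langle V\rangle_\Pi),
\end{align*}
which is \eqref{eq:oneprime}.

Now let $\Pi$ consist of the primes up to $H$. Starting from $S$, remove the
primes in $(P,H]$ one at a time with \eqref{eq:oneprime}. The final set is
$\psi(S)$, and $\psi$ fixes the remaining primes. By \eqref{eq:euler}, we get
$D(\psi(S))\le F_\Pi(S)$. If $q\mid t$, then $t/\psi(t)\le q/\psi(q)$. A
termwise comparison with \eqref{eq:euler} thus gives
\[
F_\Pi(S)\le\Theta\,D(S)\max_{q\in S}\frac q{\psi(q)},\qquad
\Theta=\prod_{p\le H}\frac{1-1/\psi(p)}{1-1/p}
=\prod_{p\le H}\Bigl(1+\frac{1-e^{-\chi(p)}}{p-1}\Bigr).
\]
By Lemma~\ref{lem:chi}, Mertens' estimate and \eqref{eq:H},
\[
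\ln\Theta\le\kappa\sum_{p\le H}\frac{\ln p}{p-1}=O(\kappa\ln H)=O(\eta^2).
\qedhere
\]
\end{proof}

\subsection{Step 2}

Choose $\sigma\in[0,\eta)$, and $\sigma_p\in[0,L)$ for each $p\le P$,
uniformly and independently. Partition $\NN$ into \emph{cells} according to
the values of
\[
\Bigl\lfloor\frac{\chi(q)+\sigma}\eta\Bigr\rfloor,\qquad
\Bigl\lfloor\frac{\nu_p(\psi(q))+\sigma_p}L\Bigr\rfloor\quad(p\le P),\qquad
\nu_p(q)\quad(p>H).
\]
Each cell $Z$ is finite, because $\psi$ is bounded on it. Let
$d_Z=\gcd\psi(Z)$ and $\lambda_Z=\min_{q\in Z}q/\psi(q)$. For $q\in Z$ we
have
\begin{equation}\label{eq:cell}
\lambda_Z\le q/\psi(q)\le e^\eta\lambda_Z .
\end{equation}
Let $y_Z$ be the largest number not exceeding $d_Z\lambda_Z$ of the form
$2^\ell j$, with integers $\ell$ and $k\le j<2k$. Then
$y_Z\ge d_Z\lambda_Z/(1+\eta)$. Define
\[
\varphi(q)=y_Z\,\psi(q)/d_Z\qquad\text{for }q\in Z .
\]

We record three properties of $\varphi$. First, by \eqref{eq:cell},
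\begin{equation}\label{eq:down}
q/2\le\varphi(q)\le q .
\end{equation}
Second, $\varphi(q)=2^\ell a$, where $\ell\in\mathbb Z$ and $a$ belongs to the
set of integers
\[
\mathcal A=\Bigl\{j\prod_{p\le P}p^{e_p}:k\le j<2k,\ 0\le e_p<L\Bigr\},
\qquad|\mathcal A|\le g .
\]
Summing one geometric series for each $a\in\mathcal A$ and using
\eqref{eq:down}, we find that
\begin{equation}\label{eq:tail}
D(\varphi(S))\le4g/z\qquad\text{if all members of $S$ are at least $z$.}
\end{equation}
Third, if $S\subseteq Z$, then $D(\varphi(S))=(d_Z/y_Z)D(\psi(S))$. So
Lemma~\ref{lem:subst} and \eqref{eq:cell} give
\begin{equation}\label{eq:within}
D(\varphi(S))\le(1+O(\eta))D(S)\qquad\text{if $S$ lies in one cell.}
\end{equation}

\subsection{Step 3}

To extend \eqref{eq:within} to all sets, we first show that a set of small
density has few members in a bounded range.

\begin{lemma}\label{lem:few}
If $f>0$ and $S\subset\NN\cap[f,Rf]$, then $|S|\le4R^3(fD(S))^2$.
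\end{lemma}

\begin{proof}
Let $m=|S|\ge1$ and fix $q\in S$. For $q'\in S$, write $q'/q=a/b$ in lowest
terms. Then $\lcm(q,q')=aq$ and $b\le Ra$, so each value of $a$ occurs at most
$Ra$ times. Treating $a\le z$ and $a>z$ separately, with $z=\sqrt{m/R}$, gives
\[
\sum_{q'\in S}\frac1{\lcm(q,q')}\le\frac{Rz+m/z}q=\frac{2\sqrt{Rm}}q .
\]
Let $\xi$ count the members of $S$ that divide a uniformly random integer in
$[1,\lcm(S)]$. Then $\EE[\xi]\ge m/(Rf)$ and
$\EE[\xi^2]\le2\sqrt{Rm}\,\EE[\xi]$. By the Cauchy--Schwarz inequality,
\[
D(S)=\Pr(\xi>0)\ge\frac{\EE[\xi]^2}{\EE[\xi^2]}
\ge\frac{\sqrt m}{2R^{3/2}f}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
For every finite nonempty $S\subset\NN$, we have
$\EE\,D(\varphi(S))\le(1+O(\eta))D(S)$.
\end{lemma}

\begin{proof}
Let $f=\min S$, and recall that $D(S)\ge1/f$. If $D(S)\ge4g/f$, the claim
follows from \eqref{eq:tail}. So assume $D(S)<4g/f$. By \eqref{eq:tail}, the
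members of $S$ above $Rf$ contribute at most $4g/(Rf)=\eta/f$ to
$D(\varphi(S))$. We may therefore discard them and assume $S\subset[f,Rf]$.
Lemma~\ref{lem:few} then gives $|S|\le4R^3(4g)^2\le N$.

By subadditivity and \eqref{eq:within}, it is enough to prove that
\begin{equation}\label{eq:split}
\EE\sum_Z D(S\cap Z)\le(1+O(\eta))D(S).
\end{equation}
Draw an integer $t\in[1,\lcm(S)]$ uniformly and independently of the shifts,
and let $S(t)=\{q\in S:q\mid t\}$. The left side of \eqref{eq:split} is the
expected number of cells that meet $S(t)$.

Call $t$ \emph{bad} if $S(t)$ contains $q,q'$ with $\lcm(q,q')>Hf$. This has
probability at most $N^2/(Hf)$. Since $S(t)$ meets at most $N$ cells, bad
values of $t$ contribute at most $N^3/(Hf)=\eta/f$.

Now fix $t$ that is not bad and has $S(t)\ne\emptyset$. The ratio of any two
members of $S(t)$ has the form $a/b$ with positive integers $a,b\le H$. Hence
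$\nu_p$ is constant on $S(t)$ for $p>H$. By Lemma~\ref{lem:chi}, $\chi(a)$ and
$\chi(b)$ lie in $[0,\kappa\ln H]$, and $\psi(a),\psi(b)\le H^2$. By
\eqref{eq:H}, the values of $\chi$ on $S(t)$ thus lie in an interval of length
$O(\eta^2)$, and those of each $\nu_p\circ\psi$ lie in an interval of length
$O(P)$. An interval of length $x$ meets, in expectation, $1+x/y$ parts of a
randomly shifted grid with spacing $y$. By independence, the expected number
of cells meeting $S(t)$ is at most
\[
\Bigl(1+\frac{O(\eta^2)}\eta\Bigr)\Bigl(1+\frac{O(P)}{P^3}\Bigr)^{\pi(P)}
=1+O(\eta).
\]
Since $\Pr(S(t)\ne\emptyset)=D(S)$, this proves \eqref{eq:split}.
\end{proof}

\subsection{Step 4}

The value $\varphi(q)$ may be fractional when $q$ is small, so we leave small
cycle times unchanged. Put $\tau_i=2R^i\max\mathcal A$ for $i=1,\dots,k$, and
$\Lambda=\tau_k$. Then $\ln\Lambda\le P^{O(1)}=2^{O(k^2)}$. Choose $i$
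uniformly, independently of $\varphi$, and let
\[
\varphi^*(q)=\begin{cases}q&\text{if }q\le\tau_i,\\
\varphi(q)&\text{if }q>\tau_i.\end{cases}
\]
In the second case $\varphi(q)=2^\ell a>\max\mathcal A$, so $\ell>0$. Thus
$\varphi^*(q)$ is always a positive integer that is at most $q$ and has odd
part at most $\Lambda$.

Let $S\subset\NN$ be finite with minimum $f$. If $\tau_i<f$, then
$\varphi^*(S)=\varphi(S)$. If $\tau_i\ge Rf$, then \eqref{eq:tail} gives
$D(\varphi^*(S))\le D(S)+\eta/f$. At most one of the $k$ values of $i$ falls
under neither case, and for it we use
$D(\varphi^*(S))\le D(S)+D(\varphi(S))$. Lemma~\ref{lem:round} now gives
\[
\EE\,D(\varphi^*(S))\le(1+O(\eta))D(S).
\]
Apply $\varphi^*$ to the cycle times of an optimal solution. The result is
feasible, and summing over the nodes shows that its expected cost is at most
$(1+O(\eta))\OPT$. Taking $k=\lceil c_0/\varepsilon\rceil$ for a sufficiently
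large absolute constant $c_0$ proves Theorem~\ref{thm:odd}.

\subsection{Finalizing the schemes}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}(a)]
Let $\mathcal F$ be the set of positive integers with odd part at most
$\Lambda$. Doubling a cycle time never increases the cost. So, by Step~4, some
solution of cost at most $(1+O(\eta))\OPT$ satisfies
\begin{equation}\label{eq:reduced}
q_c\in\mathcal F\cap(f_c/2,f_c]\qquad\text{for all }c\in\comp .
\end{equation}
We consider only such solutions. For each node $v$, put
\[
f_v=\min_{c\in C_v}f_c,\qquad J_v=\mathcal F\cap(f_v/2,\,2k\Lambda f_v],
\qquad X_v=S_v\cap J_v .
\]
The set $J_v$ has at most $s=\Lambda\lceil\log_2(4k\Lambda)\rceil$ members.
The reciprocals of the members of $\mathcal F$ above $2k\Lambda f_v$ sum to at
most $\eta/f_v$. Also, $X_v$ has a member that is at most $f_v$. Hence
\[
D(X_v)\le D(S_v)\le D(X_v)+\eta/f_v\le(1+\eta)D(X_v).
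\]
A solution that minimizes $\sum_vK_vD(X_v)$ subject to \eqref{eq:reduced}
therefore costs at most $(1+O(\eta))\OPT$. This is at most
$(1+\varepsilon)\OPT$ if $c_0$ is large enough.

We find such a solution by dynamic programming. Let $u$ be a child of $v$. All
members of $S_u$ exceed $f_u/2$, and $f_u\ge f_v$. So
$S_u\cap J_v=X_u\cap J_v$, and
\[
X_v=\bigcup_{u\text{ child of }v}(X_u\cap J_v).
\]
For each node $v$ and each $X\subseteq J_v$, we store the least value of
$\sum_uK_uD(X_u)$, summed over the subtree of $v$, subject to $X_v=X$. At a
component $c$, the finite entries are $K_c/q$ for $X=\{q\}$, with $q$ as in
\eqref{eq:reduced}. At a module, we add the children one at a time and keep
the least total for each possible value of the union so far. This examines at
most $4^s$ pairs of sets per child. We then add $K_vD(X)$ to the entry of $X$,
computing $D(X)$ by \eqref{eq:D}. Backtracking from the best entry at the root
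gives the cycle times.

Every least common multiple that occurs divides $2^\ell\Lambda!$, where
$\ell=\lceil\log_2(2k\Lambda\max_cf_c)\rceil$. With exact arithmetic, the
running time is thus $2^{O(s)}$ times a polynomial in the input length, and
$s\le\exp(\exp(O(\varepsilon^{-2})))$. The random map is used only in the
analysis, so the algorithm is deterministic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}(b)]
Let $n=|\comp|$. Enumerate all forests on $\comp$ in which each edge
prescribes the ratio of the two cycle times, as a fraction with numerator and
denominator at most $n^2/\varepsilon$. There are $(2n/\varepsilon)^{O(n)}$
choices. In each tree of the forest, the ratios determine the cycle times up
to a common positive integer factor. Take the largest feasible factor, and
discard the forest if there is none. Evaluate each resulting solution by
\eqref{eq:D} and return the best. For fixed $n$, the time is polynomial in the
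input length and $1/\varepsilon$.

Let $q^*$ be optimal, with sets of cycle times $S_v^*$. Link $c$ and $c'$ if
$\lcm(q_c^*,q_{c'}^*)\le(n^2/\varepsilon)\min\{q_c^*,q_{c'}^*\}$. One of the
enumerated choices is a spanning forest of this graph with the ratios of
$q^*$. On each of its trees $Z$, the algorithm uses $q^*$ multiplied by a
number that is at least~1. By subadditivity and the Bonferroni inequality, the
resulting solution satisfies, at every node $v$,
\[
D(S_v)\le\sum_ZD(\{q_c^*:c\in C_v\cap Z\})
\le D(S_v^*)+\sum_{\substack{\{c,c'\}\subseteq C_v\\\text{not linked}}}
\frac1{\lcm(q_c^*,q_{c'}^*)} .
\]
The last sum is at most $\varepsilon/\min S_v^*\le\varepsilon D(S_v^*)$.
\end{proof}

\section{Conclusions}

With one component, the cycle limit is an optimal cycle time. With two
components, FCMJ is NP-hard but has an FPTAS. With arbitrarily many
components, it is strongly NP-hard, and it has an EPTAS but no FPTAS unless
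P${}={}$NP. This last statement holds both for a single module and for
arbitrary hierarchies.

The EPTAS is triply exponential in $1/\varepsilon^2$ and is not meant for
practical use. It remains open how small $\Lambda$ can be in
Theorem~\ref{thm:odd}. Any better bound would directly speed up the dynamic
program.

\end{document}
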